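\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\Kh}{\mathsf{Kh}}
\newcommand{\Act}{\mathbf{A}}
\newcommand{\Ag}{\mathbf{I}}
\newcommand{\EAL}{\mathsf{EAL}}
\newcommand{\ELKh}{\mathsf{ELKh}}
\newcommand{\KBP}{\mathtt{KBP}}
\newcommand{\SL}{\mathbb{SLKHC}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Int}{\mathrm{int}}
\newcommand{\sz}{\|\M\|}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\Req}{\mathsf{Req}}
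\newcommand{\Ans}{\mathsf{Ans}}
\newcommand{\zero}{\mathit{zero}}
\renewcommand{\phi}{\varphi}

\title{Knowing How to Plan without Perfect Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Wang showed that their multi-agent logic of knowing how can be model checked in polynomial time over finite, explicitly given models with perfect recall. We weaken this assumption and find the exact cost of doing so. Every finite model is assigned a \emph{recall deficiency}, which is $0$ under perfect recall. For each fixed $k\geq1$, a formula $\phi$ can be checked in time $O(\sz^k\log\sz\cdot|\phi|)$ on models $\M$ promised to have deficiency at most $k$. For $k\geq 2$ the exponent is optimal on deterministic word RAMs, with no complexity assumption. The finite frames on which Li and Wang's proof system is sound are exactly those whose models all have deficiency $0$. Hence model checking is quasi-linear in the model on all these frames, including those without perfect recall. With no bound on the deficiency, the problem is EXPTIME-complete, even for models that are one transition short of perfect recall.
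\end{abstract}

\section{Introduction}

Planning-based logics of know-how read \emph{agent $i$ knows how to achieve $\phi$} as the existence of a plan that $i$ knows to be executable and to end in $\phi$ \cite{Wang18,FHLW,LWunified}. Li and Wang \cite{LW} use such a logic, $\ELKh$, as a language for planning. Its know-how operators can be nested, so a planning problem whose goal concerns other plans, such as $\Kh_1(p\land\neg\Kh_2\neg p)$, is an instance of model checking. They prove that model checking is in PTIME, and that a proof system $\SL$ is sound and complete. Both theorems are about finite models with perfect recall.

In this paper, we show that efficient model checking extends well beyond perfect recall. In particular, it extends to every finite frame on which $\SL$ is sound.

\subsection{Planning with imperfect recall}

Under perfect recall, the outcomes of an action taken in an epistemic equivalence class form a union of such classes. One can therefore plan on the graph of classes, as is done in \cite{LW}. Without perfect recall, the position reached in a plan can carry information that the epistemic relation has lost.

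\begin{example}\label{ex}
A drug $a$ given to a patient in state $s$ either cures the patient (state $f$) or leaves a residual infection (state $d$). A second drug $b$ clears the infection. The doctor's tests cannot tell $d$ from a condition $d'$ in which $b$ must not be given. The classes are $\{s\}$, $\{d,d'\}$ and $\{f\}$, the letter $p$ holds only at $f$, and the transitions are
\[
s\xrightarrow{a}f,\qquad s\xrightarrow{a}d,\qquad d\xrightarrow{b}f .
\]
The formula $\Kh_1p$ is true at $s$: give $a$, and then give $b$ unless the patient is known to be cured. Planning on classes misses this solution, since no action is executable throughout $\{d,d'\}$. Still, $\SL$ is sound on this frame, as we will see.
\end{example}

Planning on classes rounds the outcome $\{d\}$ up to $\{d,d'\}$. Our algorithm instead \emph{ignores} every outcome that omits more than $k$ states of its class. In general this is too optimistic. It is exact if, whenever the agent lands in an ignored outcome, she could have planned her way into the outcomes that are kept. Roughly, the least $k$ for which this holds is the \emph{recall deficiency} of the model. For $k=0$ the condition turns out to be the content of the axiom $\Kh_ip\to\Kh_i\K_ip$.

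\medskip
Our contributions are as follows. Models are finite and explicitly given, and running times refer to deterministic word RAMs.
\begin{itemize}
\item For fixed $k\geq1$, an $O(\sz^k\log\sz\cdot|\phi|)$ model checking algorithm for the full language on models of deficiency at most $k$ (Theorem~\ref{thm.upper}). The case $k=1$ already improves the PTIME theorem of \cite{LW} in both scope and running time.
\item Matching lower bounds. For $k\geq2$ and $\delta>0$, time $O(\sz^{k-\delta})$ is impossible even for the formula $\Kh_1p$ (Theorem~\ref{thm.tight}). Over all finite models the problem is EXPTIME-complete (Theorem~\ref{thm.exp}).
\item A characterization of the finite frames of $\SL$ by deficiency $0$ (Theorem~\ref{thm.frames}), which gives model checking in time $O(\sz\log\sz\cdot|\phi|)$ on all of them.
\end{itemize}
The bound on the deficiency is a promise: the algorithm does not verify it. Indeed, recognizing the frames of $\SL$ is EXPTIME-complete (Theorem~\ref{thm.recognize}). We also give a sufficient condition for deficiency at most $k$ that can be tested in polynomial time for fixed $k$, and our lower bound holds even under that condition.

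\subsection{Related work}

The closest work is \cite{LW}, whose language and semantics we keep. Its journal version \cite{LW24} adds a temporal operator, again with PTIME model checking and with an axiomatization over finite models with perfect recall. For the strategy-based semantics of \cite{FHLW}, executions are by definition sequences of whole classes, so planning on classes is always exact. Example~\ref{ex} separates that semantics from the one used here. Its satisfiability problem is PSPACE-complete \cite{Li23}. Model checking is PSPACE-complete for know-how via linear plans \cite{DF} and $\Delta^p_2$-complete for distributed know-how \cite{WdH}.

The subset construction for games of imperfect information, and their EXPTIME-hardness, are classical \cite{Reif,CDHR}. Proposition~\ref{prop.game} and Theorem~\ref{thm.exp} are versions of these facts for the present logic. The subset construction is polynomial when the classes have bounded size (cf.\ \cite{PR}). Bounded deficiency restricts neither the size of the classes nor the number of states that a successful plan may rule out along the way.

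Unconditional bounds of the form $n^{\Omega(k)}$ were obtained from the time hierarchy theorem for pebble games by Adachi, Iwata and Kasai \cite{AIK} and by Berkholz \cite{Berkholz}. We follow their approach, with the omitted states of a class as pebbles. To lose nothing in the exponent, we adapt the simulation of RAMs by cyclic circuits of Heath, Kolesnikov and Ostrovsky \cite{HKO} and Heath \cite{Heath}. Its two ingredients, single-use memory built from trees and a dynamically routed butterfly network, are theirs.

\paragraph{Structure of the paper}
Section~\ref{sec.pre} recalls the logic. Section~\ref{sec.def} defines recall deficiency. Section~\ref{sec.mc} gives the algorithm and Section~\ref{sec.lower} the lower bounds. Section~\ref{sec.ax} relates deficiency to the proof system, and Section~\ref{sec.conc} concludes.

\section{Preliminaries}\label{sec.pre}

The four definitions of this section restate those of \cite{LW}.

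\begin{definition}[Model]
A model is a tuple $\M=\langle W,\{\sim_i\}_{i\in\Ag},\{\Act_i\}_{i\in\Ag},Q,V\rangle$. Here $W$ is a nonempty set of states, $\sim_i$ is an equivalence relation on $W$, and $\Act_i$ is the set of actions of agent $i$. Each action $a$ has a relation $Q(a)\subseteq W\times W$, and $V$ assigns a set of letters to each state. Omitting $V$ gives a \emph{frame}.
\end{definition}

\paragraph{Notations}
All models are finite. The \emph{$i$-class} of $s$ is $[s]^i=\{t\mid s\sim_it\}$. We write $Q(a)(X)$ for the image of a set $X$ and $\den\phi$ for the set of states satisfying $\phi$. A model is given by listing the classes, the actions of each agent, the transitions and the true letters. The length of this list is $\sz$, and $\ell$ is the largest size of a class. Time is measured on a deterministic RAM with words of logarithmic length and the usual arithmetic and bitwise instructions.

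\begin{definition}[Languages and plans]
The language $\EAL$ is built from $\top$ and letters using $\neg$, $\land$, $\K_i$ and $[a]$. The language $\ELKh$ is built in the same way, with $\Kh_i$ in place of $[a]$. The set $\KBP(i)$ of plans of agent $i$ is given by
\[
\pi::=\epsilon\mid a\mid(\pi;\pi)\mid(\K_i\chi\,?\,\pi:\pi),\qquad a\in\Act_i,\ \chi\in\EAL .
\]
\end{definition}

\begin{definition}[Semantics]
The operators $\K_i$ and $[a]$ are the boxes of $\sim_i$ and $Q(a)$. The outcomes $Q(\pi)(s)$ and the \emph{strong executability} of $\pi$ at $s$ are defined by recursion.
\begin{itemize}
\item The plan $\epsilon$ is strongly executable, with the single outcome $s$.
\item An action $a$ is strongly executable if $Q(a)(s)\neq\emptyset$.
\item The plan $\pi_1;\pi_2$ has outcomes $Q(\pi_2)(Q(\pi_1)(s))$. It is strongly executable if $\pi_1$ is so at $s$ and $\pi_2$ is so throughout $Q(\pi_1)(s)$.
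\item The plan $\K_i\chi\,?\,\pi_1:\pi_2$ behaves as $\pi_1$ if $\M,s\vDash\K_i\chi$, and as $\pi_2$ otherwise.
\end{itemize}
A set $X$ \emph{forces} a set $G$ (for $i$) if some $\pi\in\KBP(i)$ is strongly executable throughout $X$ and $Q(\pi)(X)\subseteq G$. Finally, $\M,s\vDash\Kh_i\phi$ iff $[s]^i$ forces $\den\phi$ for $i$.
\end{definition}

From now on, ``executable'' means strongly executable.

\begin{definition}[Perfect recall]
A model has perfect recall if $Q(a)(C)$ is a union of $i$-classes for every agent $i$, every $a\in\Act_i$ and every $i$-class $C$.
\end{definition}

Plans cannot distinguish bisimilar states, where bisimulations respect the valuation and all the relations $\sim_i$ and $Q(a)$. So we work with the quotient $\M^c$ of $\M$ by bisimilarity, its \emph{contraction}. A model is \emph{contracted} if no two of its states are bisimilar.

\begin{proposition}\label{prop.contract}
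The contraction is computable in time $O(\sz\log\sz)$. The quotient map $h$ satisfies $h([s]^i)=[h(s)]^i$ and $h(Q(\pi)(s))=Q(\pi)(h(s))$. It preserves, in both directions, executability and the truth of $\EAL$ and $\ELKh$ formulas. Every set of states of a contracted model is defined by an $\EAL$ formula.
\end{proposition}
\begin{proof}
The map $h$ is a surjective bounded morphism. This gives the claims about classes and $\EAL$ formulas. The claims about plans follow by induction on plans, and then the claim about $\ELKh$ by induction on formulas. Definability follows from the Hennessy--Milner theorem and finiteness \cite{BdRV}.

For the time bound, form a graph whose nodes are the states, the classes of each agent, and the transitions. A state points to its classes and its outgoing transitions, a class to its members, and a transition to its target. Initially partition the states by valuation, the classes by agent, and the transitions by action. The coarsest stable refinement of this partition restricts to bisimilarity on states, and the algorithm of Paige and Tarjan \cite{PT} computes it within the stated time.
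\end{proof}

\section{Knowledge-based plans and recall deficiency}\label{sec.def}

Fix a contracted model and an agent $i$. Classes are $i$-classes, and actions range over $\Act_i$.

\begin{definition}[Belief]
A \emph{belief} is a nonempty subset $B$ of a class $C$. It is a \emph{$k$-belief} if $|C\setminus B|\leq k$. The \emph{$a$-successors} of $B$ are the nonempty sets $Q(a)(B)\cap D$, where $D$ is a class. For $X\subseteq W$, let $\Int_k(X)$ be the union of those sets $X\cap D$ that are $k$-beliefs.
\end{definition}

Thus the $0$-beliefs are the classes, and $\Int_0(\den\phi)=\den{\K_i\phi}$.

\begin{proposition}\label{prop.comp}
If $X$ forces $Y$, and $Y\cap D$ forces $G$ for every class $D$ meeting $Y$, then $X$ forces $G$.
\end{proposition}
\begin{proof}
Let $D_1,\dots,D_r$ be the classes meeting $Y$, and let $\pi,\pi_1,\dots,\pi_r$ witness the assumptions. Let $\chi_j$ define $D_j$. Then $\K_i\chi_j$ also defines $D_j$, and the plan
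$\pi;(\K_i\chi_1\,?\,\pi_1:(\cdots(\K_i\chi_r\,?\,\pi_r:\epsilon)\cdots))$ is a witness.
\end{proof}

\begin{definition}[Optimistic solution]
For $k\in\mathbb N\cup\{\infty\}$ and $G\subseteq W$, let $\Opt_k(G)$ be the least set of $k$-beliefs that contains a $k$-belief $B$ whenever
\begin{enumerate}
\item[(O1)] $B\subseteq G$, or
\item[(O2)] for some action $a$ executable on $B$, all $a$-successors of $B$ \emph{that are $k$-beliefs} belong to $\Opt_k(G)$.
\end{enumerate}
\end{definition}

For $k=\infty$ nothing is ignored, and this is the usual subset construction.

\begin{proposition}\label{prop.game}
A belief $B$ forces $G$ iff $B\in\Opt_\infty(G)$. Moreover, if $j\leq k\leq\infty$, then every $j$-belief in $\Opt_k(G)$ is in $\Opt_j(G)$.
\end{proposition}
\begin{proof}
Members of $\Opt_\infty(G)$ force $G$, by induction on their derivation. Use $\epsilon$ for (O1), and Proposition~\ref{prop.comp} with $Y=Q(a)(B)$ for (O2).

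Conversely, suppose that a list $\pi_1,\dots,\pi_n$ of plans, run in sequence, witnesses that $B$ forces $G$. We use induction on the total number of constructors in the list. If $n=0$, then (O1) applies. If $\pi_1=\epsilon$, delete it. If $\pi_1$ is a composition, split it into two entries. If $\pi_1$ is a conditional, its test is constant on $B$, so replace it by the selected branch. If $\pi_1$ is an action $a$, then $a$ is executable on $B$, and the remaining list witnesses that each $a$-successor of $B$ forces $G$. So (O2) applies.

The last claim follows by induction on the derivation in $\Opt_k(G)$, since every successor that is a $j$-belief is a $k$-belief.
\end{proof}

\begin{definition}[Recall deficiency]\label{def.deficiency}
Let $\B_k$ be the least family that contains all classes and contains every $k$-belief that is an $a$-successor of some $B\in\B_k$ on which $a$ is executable. Agent $i$ \emph{recovers within $k$} if
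\[
B\text{ forces }\Int_k(Q(a)(B))\qquad\text{for all }B\in\B_k\text{ and all }a\text{ executable on }B .
\]
The \emph{recall deficiency} of an arbitrary model $\M$ is the least $k$ such that, in $\M^c$, every agent recovers within some $j\leq k$.
\end{definition}

There is a simple sufficient condition. Call $\M$ \emph{$k$-steady} if, in $\M^c$ and for every agent, all successors of members of $\B_k$ under executable actions are $k$-beliefs. Then $\Int_k(Q(a)(B))=Q(a)(B)$ in Definition~\ref{def.deficiency}, so $a$ itself is the required plan and the deficiency is at most $k$. For fixed $k$, steadiness can be tested in polynomial time by generating $\B_k$.

Every model is $(\ell-1)$-steady, so its deficiency is less than $\ell$. Perfect recall passes to the contraction by Proposition~\ref{prop.contract}. Hence models with perfect recall are $0$-steady and have deficiency $0$.

The converse fails. On the frame of Example~\ref{ex}, no two states are bisimilar, whatever the valuation. The only action executable on a class is $a$, on $\{s\}$. We have $\Int_0(\{d,f\})=\{f\}$, and $\{s\}$ forces $\{f\}$ by the plan $a;(\K_1[b]\bot\,?\,\epsilon:b)$. So every model on this frame has deficiency $0$. This remains true if we add any number of copies of $d'$ with valuations of their own.

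The next lemma is the reason for the definition.

\begin{lemma}\label{lem.key}
Suppose that $i$ recovers within $j$, and let $k\geq j$. For every class $C$ and every $G\subseteq W$, the class $C$ forces $G$ iff $C\in\Opt_k(G)$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop.game}, if $C$ forces $G$ then $C\in\Opt_k(G)$, and if $C\in\Opt_k(G)$ then $C\in\Opt_j(G)$. It remains to show that every $B\in\B_j\cap\Opt_j(G)$ forces $G$. We use induction on the derivation of $B$ in $\Opt_j(G)$.

Case (O1) is immediate. Suppose that $B$ is derived by (O2) with the action $a$, and put $Y=\Int_j(Q(a)(B))$. By recovery, $B$ forces $Y$. Each nonempty $Y\cap D$, for a class $D$, is an $a$-successor of $B$ and a $j$-belief. It therefore belongs to $\B_j$ and was derived before $B$, so it forces $G$. By Proposition~\ref{prop.comp}, $B$ forces $G$.
\end{proof}

The plan that takes $B$ into $Y$ need not begin with $a$, and it may pass through beliefs that omit many states. The algorithm never has to find it.

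Recovery cannot be weakened in this argument. If $a$ is executable on $B\in\B_k$, then $B\in\Opt_k(G)$ for $G=\Int_k(Q(a)(B))$. So $i$ recovers within $k$ \emph{exactly} when $\Opt_k$ gives the right answer on $\B_k$ for every goal.

\section{Model checking knowledge-how}\label{sec.mc}

We compute $\Opt_k(G)$ by Horn propagation. There can be about $\ell^k$ different $k$-beliefs in a class, and listing the successors of each separately could cost $\ell^k\sz$. To reach the optimal exponent, we share the successors that do not depend on the omitted states.

\begin{lemma}\label{lem.horn}
Fix $k\geq1$. Given a contracted model $\M$ and an agent $i$, one can construct in time $O(\ell^{k-1}\sz\log\sz)$ a set $H_i$ of definite Horn clauses, whose variables include an $x_B$ for each $k$-belief $B$, with the following property. For every $G\subseteq W$, the variable $x_B$ follows from $H_i\cup\{x_{B'}\mid B'\subseteq G\}$ iff $B\in\Opt_k(G)$.
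\end{lemma}
\begin{proof}
Represent a $k$-belief by its class $D$ and the sorted list of the states it omits. There are at most $(|D|+1)^k$ such lists for $D$. So there are $O(\ell^{k-1}|W|)$ variables $x_B$, and they can be addressed in constant time.

Group the transitions by source class and action. Consider a class $D$ and an action $a\in\Act_i$ with $d\geq1$ transitions leaving $D$. If more than $k$ states of $D$ have no outgoing $a$-transition, then $a$ is executable on no $k$-belief in $D$, and we skip the pair. Otherwise $|D|\leq d+k$.

Let $X_1,\dots,X_r$ be those $a$-successors of $D$ that are $k$-beliefs. Compute their representations, and count the $a$-predecessors in $D$ of each state of $Q(a)(D)$. This takes time $O(d\log\sz)$, because the class of $X_j$ has at most $|X_j|+k$ states. Build a balanced binary tree with leaves $1,\dots,r$ and a fresh variable at each node. Add clauses deriving leaf $j$ from $x_{X_j}$, and each inner node from the conjunction of its children. The variable of a node is then derivable iff $x_{X_j}$ is derivable for every leaf $j$ below it.

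Now let $D\setminus Z$ be a $k$-belief on which $a$ is executable, where $Z\subseteq D$. Let $e(Z)$ be the number of $a$-transitions leaving $Z$. By scanning these transitions, find the set $Y$ of states of $Q(a)(D)$ all of whose $a$-predecessors in $D$ lie in $Z$. Then $Q(a)(D\setminus Z)=Q(a)(D)\setminus Y$. So the successors relevant to (O2) are exactly the $k$-beliefs among the sets $X_j\setminus Y$.

At most $e(Z)$ of the sets $X_j$ meet $Y$. The other indices form at most $e(Z)+1$ intervals, and each interval is the set of leaves below $O(\log\sz)$ tree nodes. Add a clause with conclusion $x_{D\setminus Z}$. Its premises are these tree nodes, and the variables $x_{X_j\setminus Y}$ for which $X_j$ meets $Y$ and $X_j\setminus Y$ is a $k$-belief. This clause expresses (O2) for $D\setminus Z$ and $a$, which proves correctness.

The clause for $Z$ takes time $O((e(Z)+1)\log\sz)$ to produce. The number of sets $Z$ is at most
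\[
(|D|+1)^k\leq(|D|+1)^{k-1}(d+k+1)=O(\ell^{k-1}d).
\]
Each state lies in at most $(|D|+1)^{k-1}$ of them, so also $\sum_Ze(Z)=O(\ell^{k-1}d)$. Finally, the numbers $d$, summed over all pairs $(D,a)$, total at most $\sz$.
\end{proof}

\begin{figure}[ht]
\centering
\fbox{\parbox{0.92\textwidth}{
\textbf{Procedure} $\mathtt{MC}_k(\M,s,\phi)$
\begin{enumerate}
\item Replace $\M,s$ by $\M^c,h(s)$. Construct $H_i$ for each agent $i$ occurring in $\phi$.
\item Compute $\den\psi$ for all subformulas $\psi$ of $\phi$, from the inside out. Letters, Boolean connectives and $\K_i$ are treated as usual. For $\Kh_i\psi$, compute the consequences of $H_i\cup\{x_B\mid B\subseteq\den\psi\}$, and take the union of the $i$-classes $C$ for which $x_C$ is derived.
\item Return whether $s\in\den\phi$.
\end{enumerate}}}
\caption{Model checking with deficiency at most $k$}\label{fig.alg}
\end{figure}

\begin{theorem}\label{thm.upper}
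Fix $k\geq1$. On finite models of recall deficiency at most $k$, the model checking problem of $\ELKh$ is decidable in time
\[
O(\ell^{k-1}\cdot\sz\log\sz\cdot|\phi|)\ \subseteq\ O(\sz^k\log\sz\cdot|\phi|).
\]
In particular, time $O(\sz\log\sz\cdot|\phi|)$ suffices for deficiency $0$ or $1$.
\end{theorem}
\begin{proof}
Use the procedure of Figure~\ref{fig.alg}. It is correct by Proposition~\ref{prop.contract} and Lemmas~\ref{lem.key} and~\ref{lem.horn}. Contraction increases neither $\ell$ nor $\sz$, and at most $|\phi|$ sets $H_i$ are built.

Consider a subformula $\Kh_i\psi$. After listing $D\setminus\den\psi$ for each class $D$, we can test $B\subseteq\den\psi$ in constant time for each $k$-belief $B$. The consequences of a set of definite Horn clauses are computable in linear time \cite{DG}. So this subformula costs $O(\ell^{k-1}\sz\log\sz)$. Every other subformula costs $O(\sz)$.
\end{proof}

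\section{Lower bounds}\label{sec.lower}

Both lower bounds go through the following machines.

\begin{definition}[Alternating program]
An alternating program is a finite directed graph with a start node, together with Boolean variables that are initially $0$. A configuration consists of a node and an assignment. The \emph{accepted} configurations form the least set satisfying the following conditions.
\begin{itemize}
\item A configuration at an \emph{accept} node is accepted.
\item A \emph{flip} node negates a specified variable and moves to its successor. A \emph{test} node moves to one of two successors according to a specified variable. In both cases, the configuration is accepted if the next one is.
\item At an $\exists$-node or a $\forall$-node the assignment is unchanged. The configuration is accepted if some successor, respectively every successor, is accepted. A $\forall$-node has at least one successor.
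\end{itemize}
The program \emph{accepts} if its initial configuration is accepted. Its size is the number of nodes and edges.
\end{definition}

We first store the variables of a program in the states that a belief omits. A model is \emph{one transition short of perfect recall} if adding a single transition gives it perfect recall.

\begin{proposition}\label{prop.encode}
Given a program $P$ of size $m$ with $b\geq1$ variables and a number $k\geq1$, one can construct a single-agent model $\M$ with a state $s_0$ such that $\M,s_0\vDash\Kh_1p$ iff $P$ accepts. The model is $k$-steady and one transition short of perfect recall. Its size and the time to construct it are $O(k\,2^{\lceil b/k\rceil}(m+b^2))$.
\end{proposition}
\begin{proof}
We first remove the accept and test nodes. Add a terminal node $\zero$, at which exactly the all-zero assignment is accepted. For a set $U$ of variables, let $E(U)$ be an $\exists$-node from which one may either go to $\zero$, or flip a variable in $U$ and return. It accepts exactly when all variables outside $U$ are $0$.

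Taking $U$ to be all variables gives a replacement for accept nodes. Taking all variables except $x$ gives a check for $x=0$, and a preceding flip gives a check for $x=1$. Replace each test by an $\exists$-choice between two $\forall$-nodes. Each of them branches to a check of one value and to the corresponding successor. The checks are shared among all tests, so the size is now $O(m+b^2)$.

Put $\beta=\lceil b/k\rceil$. After padding with unused variables, write an assignment as $\mu=(\mu_1,\dots,\mu_k)$ with $\mu_j\in\{0,1\}^\beta$. Let $\Omega=\{1,\dots,k\}\times\{0,1\}^\beta$. The classes of $\M$ are $\{s_0\}$, $\{s_1,s_2\}$, and $D_q=\{q\}\times\Omega$ for each node $q$. A configuration $(q,\mu)$ is represented by the $k$-belief
\[
B(q,\mu)=\{q\}\times\bigl(\Omega\setminus\{(1,\mu_1),\dots,(k,\mu_k)\}\bigr).
\]
Let $q_0$ be the start node. The actions are as follows, and they have no other transitions.
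\begin{itemize}
\item Each edge $q\to q'$ leaving an $\exists$-node has an action taking every $(q,\omega)$ to $(q',\omega)$.
\item Each $\forall$-node $q$ has one action taking every $(q,\omega)$ to $(q',\omega)$ for all successors $q'$.
\item A node $q$ that flips a bit of block $j$ and moves to $q'$ has an action taking every $(q,\omega)$ to $(q',\tau(\omega))$. The permutation $\tau$ of $\Omega$ flips that bit in the elements $(j,v)$ and fixes the other elements.
\item An action $a_0$ takes $s_0$ to $s_1$. An action $a_1$ takes $s_1$ to every state of $B(q_0,\mathbf 0)$, and $s_2$ to every state of $D_{q_0}$.
\end{itemize}
The letter $p$ is true exactly on $B(\zero,\mathbf 0)$. Each state also has a letter of its own, so $\M$ is contracted. The size bound is immediate.

Every action maps every class onto a union of classes, except that $a_0$ maps $\{s_0\}$ onto $\{s_1\}$. Adding an $a_0$-transition from $s_0$ to $s_2$ thus gives perfect recall.

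The only executable actions at $\{s_0\}$ and $\{s_1\}$ lead to $\{s_1\}$ and $B(q_0,\mathbf 0)$, respectively. The actions executable on $B(q,\mu)$ are those of the node $q$. Their successors are the beliefs $B(q',\mu')$ for the corresponding next configurations. So every belief reachable from a class is a $k$-belief, and $\M$ is $k$-steady.

Finally, $B(q,\mu)\subseteq\den p$ iff $q=\zero$ and $\mu=\mathbf 0$. Hence the clauses defining $\Opt_\infty(\den p)$ on the beliefs $B(q,\mu)$ are exactly those defining acceptance. Proposition~\ref{prop.game} finishes the proof.
\end{proof}

\begin{theorem}\label{thm.exp}
Model checking $\ELKh$ over all finite models is EXPTIME-complete. Hardness holds for the formula $\Kh_1p$ on single-agent models that are one transition short of perfect recall.
\end{theorem}
\begin{proof}
For the upper bound, contract the model and compute $\Opt_\infty$ for each $\Kh_i$-subformula. There are fewer than $2^{|W|}$ beliefs.

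EXPTIME equals alternating polynomial space \cite{CKS}. An alternating Turing machine using polynomial space translates in polynomial time into an alternating program: keep the tape in the variables, and the control state and head position in the graph. Now apply Proposition~\ref{prop.encode} with $k=b$.
\end{proof}

To obtain the exact exponent, we need to simulate $T$ steps of a RAM with only about $\log_2T$ variables. A direct simulation would store both a time and an address, and lose a factor of two. Following \cite{HKO,Heath}, we route each memory request through a network. We give a full proof, since we need the position in the network to be updated in place.

\begin{proposition}\label{prop.ram}
Let $\mathcal L$ be decidable in time $O(N^c)$, where $c\geq1$ is an integer. From an input $\xi$ of length $N$ one can compute, in time $O(N^2)$, an alternating program of size $O(N^2)$ with $c\log_2N+O(\log\log N)$ variables that accepts iff $\xi\in\mathcal L$.
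\end{proposition}
\begin{proof}
Below, ``short'' means of length $(\log N)^{O(1)}$.

\medskip\noindent\textbf{Step 1: each record is read at most once.}
Place the memory cells at the leaves of a complete binary tree of depth $O(\log N)$. Let the processor walk on this tree, one edge per step, using $O(\log N)$ steps for each instruction. It keeps moving after the computation halts. Choose $w=c\log_2N+O(\log\log N)$ so that, for $T=2^{w-1}$, the answer is in the processor's state at time $T-1$.

For $t<T$, let $\rho(t)$ be the last time before $t$ at which the walk visited the node that it enters at time $t+1$. If there is no such time, put $\rho(t)=T+t$. Then $\rho(t)<2^w$. The map $\rho$ is injective: if $\rho(t)<T$, then $t+1$ is the first return to the node visited at time $\rho(t)$.

The short \emph{record} $R_t$ consists of $t$, $\rho(t)$, the processor's state, the current node, its content on departure if it is a leaf, and the last visit time, or ``never'', of each of its at most three neighbours. Let $\widehat R_t=R_{\rho(t)}$ if $\rho(t)<T$, and let $\widehat R_t$ be a string of zeros otherwise.

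When the walk returns to a node $v$ from a neighbour $u$, it has stayed on the side of $u$ since it last left $v$. So the old record of $v$ is still accurate about the content of $v$ and about its other neighbours. When the walk enters $v$ for the first time, those neighbours are unvisited, and the content of $v$ is determined by $\xi$. Therefore
\[
R_{t+1}=F(R_t,\widehat R_t)
\]
for a Boolean circuit $F$ of size $N(\log N)^{O(1)}$, which contains $\xi$ as a lookup table. Both $F$ and $R_0$ can be constructed in time $N(\log N)^{O(1)}$.

\medskip\noindent\textbf{Step 2: routing $t$ to $\rho(t)$ without collisions.}
For $0\leq n\leq w$, let $u_n(t)$ consist of the first $n$ of the $w$ bits of $\rho(t)$. Let $r_n(t)$ be the number of $t'<t$ with $u_n(t')=u_n(t)$. Since $\rho$ is injective, $r_n(t)<2^{w-n}$. Also $r_0(t)=t$.

A \emph{name} consists of $w$ main bits, most significant first, and one spare bit. We identify a number below $2^w$ with the name having these main bits and spare bit $0$. Request $t$ changes its name in rounds $n=0,\dots,w-1$. Round $n$ begins with main bits $u_n(t)r_n(t)$, where the rank is written in $w-n$ bits, and with spare bit $0$. It has the following stages.
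\begin{enumerate}
\item[(i)] One \emph{counting} stage, which leaves the name unchanged.
\item[(ii)] Write bit $n+1$ of $\rho(t)$ into the spare position.
\item[(iii)] Overwrite positions $w,w-1,\dots,n+1$, one per stage, with the corresponding bits of $r_{n+1}(t)$ written in $w-n$ bits.
\item[(iv)] Write bit $n+1$ of $\rho(t)$ into position $n+1$.
\item[(v)] Write $0$ into the spare position.
\end{enumerate}
The leading bit written in (iii) is $0$, so the round ends with main bits $u_{n+1}(t)r_{n+1}(t)$. Let $\nu_\sigma(t)$ be the name after $\sigma$ stages, for $0\leq\sigma\leq S=O(w^2)$. Then $\nu_0(t)=t$ and $\nu_S(t)=\rho(t)$. The position written in each stage does not depend on $t$.

Each $\nu_\sigma$ is injective. Outside (iii), the name determines $(u_n(t),r_n(t))$ or $(u_{n+1}(t),r_{n+1}(t))$, and hence $t$. After $j$ stages of (iii), it determines
\[
u_{n+1}(t),\qquad\lfloor r_n(t)/2^j\rfloor,\qquad r_{n+1}(t)\bmod 2^j .
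\]
If $t<t'$ agree on the first two items, then
\[
0<r_{n+1}(t')-r_{n+1}(t)\leq r_n(t')-r_n(t)<2^j,
\]
so they differ on the third.

At the counting stage of round $n$, request $t$ acquires two counters. For $e=0,1$, counter $e$ is the number of $t'\leq t$ with $u_{n+1}(t')=u_n(t)e$. Its \emph{packet} consists of $\rho(t)$ and its latest counters, initially zero. The packet determines $r_{n+1}(t)$, and so it prescribes every bit to be written in the round.

\medskip\noindent\textbf{Step 3: local rules.}
A \emph{cell} is a pair of a type and a name. The types are $\Rec$, $\Req_\sigma$ and $\Ans_\sigma$, for $0\leq\sigma\leq S$. For each $t<T$, the following cells are \emph{occupied} and carry short nonempty words:
\begin{itemize}
\item $(\Rec,t)$ carries $R_t$;
\item $(\Req_\sigma,\nu_\sigma(t))$ carries the packet of $t$ after $\sigma$ stages;
\item $(\Ans_\sigma,\nu_\sigma(t))$ carries $\widehat R_t$.
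\end{itemize}
By Step 2, no cell is assigned two words.

A \emph{rule} derives the word of a cell with name $y$ from at most two premise cells. The name of a premise is $y$ itself, or $y$ with a fixed position set to a fixed bit, or $y$ with a fixed segment decremented. The rule has a guard and an output, both computed by circuits from $y$ and the premise words. The rules are the following.
\begin{enumerate}
\item[(a)] The cell $(\Rec,0)$ gets $R_0$. For $0<t<T$, the cell $(\Rec,t)$ gets its word from $(\Rec,t-1)$ and $(\Ans_0,t-1)$ by $F$.
\item[(b)] The cell $(\Req_0,y)$ gets the initial packet from $(\Rec,y)$.
\item[(c)] If stage $\sigma+1$ writes a bit, then $(\Req_{\sigma+1},y)$ copies $(\Req_\sigma,y')$. Here $y'$ is $y$ with the written position set to $0$ or to $1$, which gives two rules. The guard says that the packet prescribes the bit that $y$ has in that position.
\item[(d)] If stage $\sigma+1$ is the counting stage of round $n$, then $(\Req_{\sigma+1},y)$ takes $\rho(t)$ from $(\Req_\sigma,y)$. If the last $w-n$ main bits of $y$ are zero, it starts from zero counters. Otherwise it takes the counters of $(\Req_{\sigma+1},y')$, where $y'$ is $y$ with that segment decremented. This is the name of the preceding request with the same prefix $u_n$. In both cases it increments the counter selected by bit $n+1$ of $\rho(t)$.
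\item[(e)] The cell $(\Ans_S,y)$ has the premise $(\Req_S,y)$. If $y<T$, it copies the further premise $(\Rec,y)$. Otherwise it gets zeros.
\item[(f)] For $\sigma<S$, the cell $(\Ans_\sigma,y)$ has the premise $(\Req_\sigma,y)$ and copies $(\Ans_{\sigma+1},y')$. For a counting stage, $y'=y$. For a writing stage, there is one rule for each value of the written position in $y'$, with the guard that the packet prescribes this value.
\end{enumerate}
All case conditions on $y$ are included in the guards.

These rules are sound: if the premises are occupied and the guard holds, then the conclusion is occupied and carries the output. This follows from the definitions and the injectivity of the maps $\nu_\sigma$.

They are also complete. Order the occupied cells by $t$ and, for equal $t$, by type in the order $\Rec,\Req_0,\dots,\Req_S,\Ans_S,\dots,\Ans_0$. Every occupied cell follows by a rule from earlier ones. For (e), this uses that $\rho(t)<t$ whenever $\rho(t)<T$.

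\medskip\noindent\textbf{Step 4: the program.}
The $w+1$ variables hold a name $y$, and everything else is kept in the graph. For each type $\theta$, position $j$ and bit $e$, there is a node for the claim
\begin{center}
``$(\theta,y)$ is occupied, and bit $j$ of its word is $e$''.
\end{center}
This node chooses a rule existentially. It then checks universally that each premise is occupied, that the guard has value $1$, and that output bit $j$ has value $e$. Occupation is checked by guessing the first bit of the word and passing to the corresponding claim.

Circuits are evaluated from the output downwards, with a node for each gate and claimed value. A claim about an AND, OR or NOT gate reduces to claims about its inputs by an $\exists$-node or a $\forall$-node. An input bit from $y$ is tested directly. For an input bit from a premise, the program changes $y$ into the name of that premise and passes to the corresponding claim. Each change of name takes $O(w)$ test and flip nodes and no further variables.

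Every accepted claim is true, by induction on acceptance and soundness of the rules. In the inductive step, the premises are occupied by the separate checks, so the circuits are evaluated on their actual words. Every true claim is accepted, by induction along the order of Step 3.

The program starts by writing the name $T-1$ and claiming that the answer bit of $(\Rec,T-1)$ is $1$. There are $O(w^2)$ types, each with a constant number of rules, and all circuits have size at most $N(\log N)^{O(1)}$. So the program can be constructed in time $N(\log N)^{O(1)}\subseteq O(N^2)$.
\end{proof}

We use the time hierarchy theorem for RAMs \cite{CR} in the following form: for every integer $c\geq2$, some language is decidable in time $O(N^c)$ but not in time $O(N^{c-1})$. The polylogarithmic overheads between word RAMs and the logarithmic-cost machines of \cite{CR} do not affect this statement.

\begin{theorem}\label{thm.tight}
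Let $k\geq2$ and $\delta>0$. No deterministic word RAM decides $\M,s\vDash\Kh_1p$ in time $O(\sz^{k-\delta})$ on all models of recall deficiency at most $k$. This holds even for single-agent $k$-steady models that are one transition short of perfect recall.
\end{theorem}
\begin{proof}
Suppose that such an algorithm exists. We may assume $\delta\leq1$. Choose an integer $c\geq k(3k+1)/\delta$, and a language $\mathcal L$ decidable in time $O(N^c)$ but not in time $O(N^{c-1})$.

Propositions~\ref{prop.ram} and~\ref{prop.encode} turn an input of length $N$ into an equivalent instance of the stated kind. Its size and construction time are
\[
N^2\cdot N^{c/k}(\log N)^{O(1)}=O(N^{c/k+3}).
\]
Since $k-\delta\geq1$, constructing and solving this instance takes time $O(N^{(c/k+3)(k-\delta)})$. But
\[
(c/k+3)(k-\delta)\leq c-c\delta/k+3k\leq c-1,
\]
contrary to the choice of $\mathcal L$.
\end{proof}

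By Theorems~\ref{thm.upper} and~\ref{thm.tight}, for each $k\geq2$ the optimal exponent for checking $\Kh_1p$ at deficiency at most $k$ is exactly $k$.

\section{Axiomatization and its frames}\label{sec.ax}

The system $\SL$ extends multi-agent $\mathsf{S5}$ with the axioms
\[
\begin{array}{lll}
\text{(A1) }\K_ip\to\Kh_ip\quad&\text{(A2) }\Kh_ip\to\Kh_i\K_ip\quad&\text{(A3) }\Kh_ip\to\K_i\Kh_ip\\[2pt]
\text{(A4) }\Kh_i\Kh_ip\to\Kh_ip\quad&\text{(A5) }\neg\Kh_i\bot&
\end{array}
\]
Its rules are modus ponens, necessitation for $\K_i$, monotonicity for $\Kh_i$, and uniform substitution. Li and Wang \cite{LW} prove that it is sound and complete over finite models with perfect recall. They note that perfect recall validates (A2) but is not characterized by it. We now identify the property that (A2) does characterize on finite frames.

\begin{proposition}\label{prop.sound}
The system $\SL$ is sound and complete over finite models of recall deficiency $0$.
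\end{proposition}
\begin{proof}
Completeness follows from \cite{LW}, because models with perfect recall have deficiency $0$.

For soundness, we may work in a contracted model. The formulas all of whose substitution instances are true throughout the model are closed under the rules. So it suffices to check all instances of the axioms.

For (A1), use the plan $\epsilon$. Axiom (A3) holds because the truth of $\Kh_i\phi$ depends only on the class. Axiom (A5) holds because an executable plan has an outcome. For (A4), the set $\den{\Kh_i\phi}$ is a union of classes each forcing $\den\phi$, so Proposition~\ref{prop.comp} applies.

For (A2), a class is contained in $\den\phi$ iff it is contained in $\den{\K_i\phi}$. Hence $\Opt_0(\den\phi)=\Opt_0(\den{\K_i\phi})$, and Lemma~\ref{lem.key} applies with $j=k=0$.
\end{proof}

\begin{theorem}\label{thm.frames}
For a finite frame $\F$, the following are equivalent.
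\begin{enumerate}
\item Every theorem of $\SL$ is valid on $\F$.
\item Axiom (A2) is valid on $\F$ for every agent.
\item Every model on $\F$ has recall deficiency $0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (1) implies (2), and (3) implies (1) by Proposition~\ref{prop.sound}.

Assume (2), and let $\M$ be a model on $\F$. Let $C=h([s]^i)$ be a class of $\M^c$, and let $a\in\Act_i$ be executable on $C$. Put $X=Q(a)(C)$. We must show that $C$ forces $\Int_0(X)$ in $\M^c$.

By Proposition~\ref{prop.contract}, some $\chi\in\EAL$ defines $X$ in $\M^c$, and hence defines $h^{-1}(X)$ in $\M$. Let $\M'$ be the model on $\F$ in which $p$ is true exactly on $h^{-1}(X)$ and all other letters are false everywhere. The plan $a$ shows that $\M',s\vDash\Kh_ip$. By (2), some plan $\pi$ witnesses $\M',s\vDash\Kh_i\K_ip$.

In the tests of $\pi$, replace $p$ by $\chi$ and every other letter by $\bot$. The resulting plan behaves in $\M$ exactly as $\pi$ does in $\M'$. So it is executable on $[s]^i$ in $\M$, and all its outcomes satisfy $\K_i\chi$. Passing to $\M^c$, we see that $C$ forces $\den{\K_i\chi}=\Int_0(X)$.
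\end{proof}

Together with Theorem~\ref{thm.upper}, this gives the announced extension of the PTIME theorem.

\begin{corollary}
Model checking $\ELKh$ takes time $O(\sz\log\sz\cdot|\phi|)$ on all models based on finite frames on which $\SL$ is sound. These frames properly include the finite frames with perfect recall.
\end{corollary}

The inclusion is proper by Example~\ref{ex}. In fact, no condition that can be tested in polynomial time describes the larger class.

\begin{theorem}\label{thm.recognize}
Deciding whether $\SL$ is sound on a given finite frame is EXPTIME-complete, even with one agent.
\end{theorem}
\begin{proof}
We use condition (3) of Theorem~\ref{thm.frames}. By Proposition~\ref{prop.game}, the deficiency depends on the valuation only through the partition into states with the same letters. There are at most $|W|^{|W|}$ such partitions. For each of them, deficiency $0$ can be tested in exponential time by computing $\Opt_\infty$. This gives the upper bound.

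For hardness, take the frame of Proposition~\ref{prop.encode} with $k=b$, and extend it in three ways.
\begin{itemize}
\item Add a state $g$ with class $\{g\}$, and an $a_0$-transition from $s_0$ to $g$.
\item Add an action that takes each state of $B(\zero,\mathbf 0)$ to $g$ and has no other transitions.
\item For each state $t$, add an action whose only transition is $(t,t)$.
\end{itemize}
The loops make every model on this frame contracted. They never change a belief on which they are executable, so they do not affect $\Opt_\infty$.

Every action executable on a class maps it onto a union of classes, except for $a_0$ on $\{s_0\}$. So a model on this frame has deficiency $0$ iff $\{s_0\}$ forces $\Int_0(\{s_1,g\})=\{g\}$. The new action into $g$ is executable on $B(q,\mu)$ iff $q=\zero$ and $\mu=\mathbf 0$. As in Proposition~\ref{prop.encode}, it follows that $\{s_0\}$ forces $\{g\}$ iff $P$ accepts. Acceptance is EXPTIME-hard by the proof of Theorem~\ref{thm.exp}.
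\end{proof}

\section{Conclusion}\label{sec.conc}

Efficient know-how-based planning does not require perfect recall. It is enough that agents can recover from what they forget. Model checking is quasi-linear in the model on every finite frame of $\SL$, and its optimal deterministic exponent at recall deficiency at most $k$ is exactly $k$ for each $k\geq2$.

Our construction also bears on conditional know-how, which \cite{LW} proposes as future work. Read the binary operator $\Kh_i(\psi,\phi)$ of \cite{Wang18} as ``$\den\psi$ forces $\den\phi$ for $i$''. Its model checking problem is then EXPTIME-hard even under perfect recall: delete $s_0$ from the model of Proposition~\ref{prop.encode}, with $k=b$, and let $\psi$ be the letter naming $s_1$.

Two questions remain. First, our algorithm decides whether a plan exists without finding the plans by which the agent recovers, and we do not know how hard it is to construct them. Second, deficiency $0$ corresponds to a single axiom, and it would be interesting to find similar axioms for higher deficiency, perhaps in a language with graded knowledge.

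\end{document}
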